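# DETERMINANTAL REPLAY: UNBIASED NATURAL POLICY GRADIENTS WITH MEMORY AT THE EFFECTIVE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A natural policy gradient (NPG) direction computed from a small batch is biased, and uniform averaging preserves the bias. Determinant weights remove it in the limit. However, they assume independent samples, and their variance can be exponentially large when the batch size is comparable to the effective dimension $d_\lambda$. We show that the weights can be dispensed with. In *Determinantal Replay* (DR), each stored sample expires at rate one minus its leverage score, and the ordinary NPG direction of the buffer is averaged over time. For every $B\ge1$, the stationary buffer holds $d_\lambda+B$ samples on average and its direction is exactly unbiased, even on temporally dependent rollouts. No unbiased ridge solve on score-selected samples can use fewer than $d_\lambda$. Our main theorem shows that, even at $B=1$, DR attains the pooled noise rate $\sigma^2d_\lambda/n$ up to a squared logarithm and an explicit approximation-error term. A buffer that starts empty reaches stationarity after a number of independent samples that is optimal up to logarithms. The update rule uses no population quantity.

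## 1 INTRODUCTION

NPG (Kakade, 2001) moves a policy along $p=(F+\lambda I)^{-1}g$, where $F$ is the Fisher matrix and $g$ is the policy gradient. Given $k$ samples and $d$ parameters, one can compute the empirical direction from a $k\times k$ system, at the price of storing $k$ score vectors of length $d$. Memory therefore caps the batch size. It is natural to solve many small problems and combine the answers, either across workers or over time.

The obstacle is that all the small solves share the same bias. Zhang et al. (2026) address this with Poissonized Determinantal Averaging (PDA), which weights each local direction by the determinant of its damped empirical Fisher matrix. They prove that PDA is consistent as the number of workers grows, and that it has the leading bias of the pooled estimator as the local batch grows. They leave finite-batch guarantees open, and they note that their experiments use dependent rollouts while their theory assumes independent samples.

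This leaves the underlying question unanswered: *how small can the local solves be if their combination is to be about as accurate as one large solve?* The finite-sample guarantee for determinantal averaging requires a batch at least quadratic in the dimension (Dereziński & Mahoney, 2019). Section 6 shows that, with a batch of linear size, the variance of PDA can exceed the pooled variance by an exponential factor.

We show that solves of average size $d_\lambda+1$ suffice, where $d_\lambda$ is the effective dimension, provided the scores approximate the advantage well. PDA is importance sampling for a determinant-tilted law on batches. We make that law the equilibrium of a replay buffer, so that a batch occurs in proportion to its determinant and needs no weight.

The main difficulty is the variance. A buffer of this size can nearly interpolate its data, so a single direction can be very noisy. Informative samples can also stay for a long time. Multiplying these two effects would suggest a polynomial loss. We prove that the loss on the noise term is only polylogarithmic.

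We make three contributions.

- **Exactness at optimal memory.** The stationary DR direction is unbiased under arbitrary dependence within episodes. The buffer has mean size $d_\lambda+B$, and $d_\lambda$ is a lower bound.
- **Near-pooled accuracy for every $B$.** We bound the mean squared error for every run length. The noise term is within a squared logarithm of the pooled rate. Once $B$ exceeds the maximal leverage by a logarithmic factor, the whole error on independent samples is within a constant of the pooled asymptotic risk.
- **Near-optimal burn-in.** From an empty buffer, DR samples the tilted law of an unknown continuous distribution in one pass, with no preprocessing.

## 2 Related Work

**Inversion bias.** Determinantal averaging is due to Dereziński & Mahoney (2019). The Poisson determinant identity is due to Dereziński et al. (2020b), and Zhang et al. (2026) apply it to NPG. Surrogate sketches (Dereziński et al., 2020a) and calibrated volume sampling (Rhee, 2026) debias ridge solves exactly, but they sample from a distribution built from the full design. Niu et al. (2025) correct the bias approximately using leverage scores. The unbiasedness of the tilted law, and its decomposition into a determinantal part and an independent part, are known from this literature and from Dereziński et al. (2022). Our results concern how a stream produces that law and how accurate the resulting time average is.

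**Determinantal sampling.** Deleting a row with probability proportional to one minus its leverage is the step of reverse iterative volume sampling (Dereziński & Warmuth, 2018). The martingale in Lemma B.1 is the damped analogue of theirs. The exact random-design sampler of Dereziński et al. (2022) needs a covariance estimate and an intermediate sample of quadratic size. On finite ground sets, Anari et al. (2021) analyze walks that add an element and then delete one. Anari et al. (2022) obtain near-linear domain sizes after estimating marginals. Our burn-in proof borrows their idea of conditioning on a random superset in which all marginals are small. It also uses the entropy contraction of Cryan et al. (2021).

**Replay and streaming solvers.** Saxena & Scheinker (2026) use leverage scores to diversify the samples drawn from a replay buffer. Our rule governs eviction, and its invariance under dependent routes is an instance of partial balance in queueing networks (Whittle, 1985). Block Kaczmarz with uniform samples converges to a reweighted least-squares solution (Goldshlager et al., 2025). A different route to small memory combines a sketched preconditioner (Ghashami et al., 2016) with averaged stochastic gradients (Jain et al., 2018). That route can also reach the pooled rate. However, it needs a step size below a population-dependent threshold, and constant steps are generally biased on Markov data (Huo et al., 2023).

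## 3 Preliminaries

**Notations.** The policy is fixed. A sample $x\sim\nu$ has a score $h(x)\in\mathbb R^d$ and an advantage estimate $y(x)$, both square integrable. Put
$$F=\mathbb E[hh^\top],\quad g=\mathbb E[hy],\quad F_\lambda=F+\lambda I,\quad G=F_\lambda^{-1},\quad p=Gg,$$
where $\lambda>0$. We measure errors by $\|v\|_\lambda^2=v^\top F_\lambda v$, and write $d_\lambda=\operatorname{tr}(FG)$ and $\kappa=\|F_\lambda\|/\lambda$. The quantitative results assume $h^\top Gh\le\mu$ almost surely, with $\mu\ge1$. This implies $d_\lambda\le\mu$. The letter $C$ denotes an absolute constant that may change between occurrences.

**Empirical directions.** For $b>0$ and a finite multiset $S$ of samples, define
$$\widehat F_b=\frac1b\sum_{x\in S}hh^\top,\qquad \widehat G_b=(\widehat F_b+\lambda I)^{-1},\qquad \widehat p_b=\frac1b\,\widehat G_b\sum_{x\in S}hy .$$
The leverage of $x\in S$ is $\ell_b(x;S)=h(x)^\top\widehat G_b(S)h(x)/b<1$. We write $S+x$ and $S-x$ for insertion and deletion.

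**The pooled benchmark.** Let $\xi=y-h^\top p$. Pooled NPG on a Poisson batch of mean size $n$ has asymptotic risk $V/n$, where
$$V=\mathbb E[\xi^2\,h^\top Gh].$$
Fix any square-integrable $\bar y(x)$ such that $y-\bar y$ has mean zero and variance at most $\sigma^2$ given $(h,\bar y)$. The intended choice is the true advantage. Let
$$\varepsilon_\lambda=\min_w\ \mathbb E(\bar y-h^\top w)^2+\lambda\|w\|^2$$
be the damped compatible approximation error. Then $V\le\sigma^2d_\lambda+\mu\varepsilon_\lambda$. If the noise has constant variance $\sigma^2$, then also $V\ge\sigma^2d_\lambda$.

**Episodes.** An episode starts at a sample drawn from $\nu_0$. From $x$ it continues according to a substochastic kernel $P(x,\cdot)$, and ends with the remaining probability. Its mean length $\bar H$ is finite, and $\nu=\bar H^{-1}\sum_{t\ge0}\nu_0P^t$. Hence
$$\nu=\nu_0/\bar H+\nu P. \tag{1}$$
This model includes three cases.

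- Independent samples correspond to $P=0$.
- Discounted rollouts correspond to $\gamma$ times the on-policy transition kernel.
- Arbitrary dependence, including Monte Carlo returns, is covered by letting $x$ consist of a whole episode and a position in it.

## 4 Determinantal Replay

Fix $B\ge1$. A worker maintains a buffer $S_t$ in simulated continuous time.

1. New episodes arrive at rate $B/\bar H$. Each places its first sample in the buffer.
2. Each $x\in S_t$ expires at rate $1-\ell_B(x;S_t)$. It is replaced by the next sample of its episode, if there is one.

The output after time $T$ is
$$\bar p_T=\frac1T\int_0^T\widehat p_B(S_t)\,dt. \tag{2}$$
Every transition enters the buffer once. Several workers combine their outputs by uniform averaging.

To see why this rate is appropriate, write the normal equation as
$$B\lambda\,\widehat p_B(S)=\sum_{x\in S}\big(1-\ell_B(x;S)\big)\,h(x)\big(y(x)-h(x)^\top\widehat p_B(S-x)\big).$$
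Each leave-one-out residual is discounted by $1-\ell_B$, so equal lifetimes give unusual samples too little weight. Under DR, the integral of this discount over a lifetime has mean one for every sample.

All computations take place in sample space. If $H$ is the matrix of stored scores and $\mathbf y$ is the vector of stored targets, then
$$\widehat p_B=H(B\lambda I+H^\top H)^{-1}\mathbf y,\qquad 1-\ell_B(x_j;S)=B\lambda\big[(B\lambda I+H^\top H)^{-1}\big]_{jj}. \tag{3}$$

## 5 Theoretical Analysis of Determinantal Replay

Let $\Pi_b$ be the law with density $\det(\widehat F_b+\lambda I)/\det F_\lambda$ relative to a Poisson process of intensity $b\nu$. We first identify the equilibrium of the buffer.

**Theorem 5.1 (Exactness under temporal dependence).** *For every episode model, $\Pi_B$ is stationary for DR. In stationarity, samples enter at mean rate $B$, and*
$$\mathbb E\,\widehat p_B(S_t)=p,\qquad \mathbb E\,\widehat G_B(S_t)=G,\qquad \mathbb E|S_t|=B+d_\lambda .$$
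*From an empty buffer, $\bar p_T\to p$ almost surely. Moreover, for all $t,s\ge0$,*
$$\mathbb P\big(|S_t|\ge3B+3d_\lambda(1+\log\kappa)+s\big)\le e^{-s}.$$

Appendix A contains the proof. For the main result, set
$$\tau=C_0\,\mu\log(2\mu\kappa),\qquad J=\max\{0,\lceil\log_2(\tau/B)\rceil\},$$
where $C_0$ is a sufficiently large absolute constant.

**Theorem 5.2 (Near-pooled accuracy for every buffer size).** *Suppose that $P(x,\cdot)$ has mass at most $\gamma<1$ for every $x$, with $\gamma=0$ for independent samples. Start DR from $\Pi_B$ and put $n=BT$. For every $B\ge1$ and $T>0$,*
$$\mathbb E\|\bar p_T-p\|_\lambda^2\le\frac{C}{(1-\gamma)\,n}\Big[V+J^2\sigma^2d_\lambda+\mathbf 1_{\{B<\tau\}}\,\tau(d_\lambda+1)\,\varepsilon_\lambda\Big]. \tag{4}$$

The proof occupies Appendices B and C. For independent samples, the two ends of the range read as follows.

- If $B\ge\tau$, the error is at most $CV/n$ for every target $y$.
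- If $B=1$, the buffer holds $d_\lambda+1$ samples on average. The error is $O(\sigma^2d_\lambda\log^2\tau/n)$ whenever $d_\lambda\ge1$ and $\varepsilon_\lambda\le\sigma^2/\tau$.

The proof repeatedly doubles the buffer with fictitious fresh samples. The directions of the enlarged buffers form a reverse martingale. At level $b$, the noise has variance of order $\sigma^2d_\lambda/b$. We show that the part removed by the next doubling is averaged out after $O(b)$ arrivals. The product does not depend on $b$, and only $J$ levels are needed.

The next theorem removes the need for a stationary start.

**Theorem 5.3 (Burn-in).** *Run DR on independent samples from an empty buffer, and let $0<\delta\le1/2$. The law of $S_t$ is within total variation distance $\delta$ of $\Pi_B$ as soon as*
$$Bt\ \ge\ C(B+\mu)\log^3\!\big((B+\mu)\kappa/\delta\big).$$

Appendix D contains the proof. For discounted rollouts, a draw from $\nu$ is obtained by pausing an environment at an independent geometric time. One can burn in on such draws and then let the stored environments continue. Each draw costs $1/(1-\gamma)$ transitions on average.

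**Corollary 5.4 (Many workers).** *Let $N$ independent workers each burn in with accuracy $\delta/N$ and then average for time $T$. With probability at least $1-\delta$, their uniform average coincides with an unbiased estimator whose risk is at most $1/N$ times the bound in (4).*

*Proof.* Couple each buffer with an independent stationary one at the end of burn-in, and apply Theorems 5.1 and 5.2. ∎

**Remark 5.5 (Using leverage estimates).** Consider independent samples, and suppose a function $w>0$ is available with $\mathbb Ew=1$ and $h^\top Gh\le\mu_ww$, where $\mu_w\ge1$. Store each sample as $(h,y)/\sqrt w$ and divide its expiry rate by $w$. The stationary direction remains exactly unbiased, and the error is at most $CV/n$ once $B\ge C_0\mu_w\log(2\mu_w\kappa)$. Constant-factor leverage estimates give $\mu_w=O(d_\lambda+1)$. They therefore remove the last term of (4) at a logarithmic cost in memory. Appendix C verifies this.

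## 6 Lower Bounds and Computational Scaling

We compare the guarantees with what is possible and with PDA. The proofs are in Appendix E.

**Proposition 6.1 (Memory).** *Consider a ridge solve on a random set $S$, with arbitrary nonnegative sample weights and positive damping, all chosen without using $y$. If its mean is $p$ for every linear target $y=h^\top v$, then $\mathbb E|S|\ge d_\lambda$.*

**Proposition 6.2 (Burn-in).** *For every $\mu\ge1$ there is a distribution with $\kappa=2$ for which no subset of fewer than $\mu/2$ independent samples has a law within total variation distance $1/4$ of $\Pi_B$.*

**Proposition 6.3 (PDA at comparable memory).** *For every $d\ge2$ there is an instance with $d_\lambda=\mu=V=d/2$, $\kappa=2$, $\sigma=1$ and $\varepsilon_\lambda=0$, on which PDA with mean local batch size $b$ satisfies*
$$\liminf_{N\to\infty}\ Nb\,\mathbb E\|\widehat p_{\mathrm{PDA},N}-p\|_\lambda^2\ \ge\ V\Big(1+\frac d{4b}\Big)^{d-1}.$$

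On this instance, with $d_\lambda+1$ stored samples on average, PDA loses a factor $e^{\Omega(d)}$ relative to pooling. DR loses $O(\log^2d)$.

**Dependent samples.** PDA can be inconsistent when it is applied to a Poisson number of whole episodes. Let each episode consist of two samples $(h,y)=\pm(e_1,1)$ and $\pm(e_2,1)$, and draw $k\sim\mathrm{Poisson}(b/2)$ episodes. Each coordinate of the PDA limit is
$$\frac{\mathbb E[(\lambda+k/b)\,k/b]}{\mathbb E[(\lambda+k/b)^2]}=\frac{\frac12(\lambda+\frac12)+\frac1{2b}}{(\lambda+\frac12)^2+\frac1{2b}},$$
which exceeds the correct value $1/(2\lambda+1)$. Theorem 5.1 applies to this example.

**Computational scaling.** With $k$ samples stored, an insertion or deletion updates (2) and (3) in $O(kd+k^2)$ operations. Each sample is inserted once and deleted once. The solver uses $O(kd+k^2)$ memory, and each worker communicates one vector.

## 7 Limitations and Conclusion

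**Limitations.** The results concern the direction at a fixed policy, and we report no experiments. Unbiasedness is exact in stationarity, while a finite burn-in leaves the total variation error of Theorem 5.3. For $B<\tau$, the approximation term in (4) exceeds its counterpart in the pooled bound by about $d_\lambda$ times a logarithm. We do not know whether the factor $J^2$ is sharp. The variance bound for rollouts assumes geometric termination, and it does not cover targets that depend on the whole future of an episode. DR also keeps one episode open for each stored sample.

**Conclusion.** The determinant correction can be implemented through the time that samples spend in a buffer. This makes it exact on dependent rollouts and reduces the local solve to the effective dimension. At that size, the cost in noise variance falls from exponential to polylogarithmic.

## A Exact identities and stationarity

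### A.1 One snapshot of the buffer

We use the following identity (Dereziński et al., 2020b; Zhang et al., 2026, Appendix B). For a Poisson process $S$ of intensity $b\nu$, a square-integrable vector function $z$, and a deterministic $M\succ0$,
$$\mathbb E\det\Big(M+\frac1b\sum_{x\in S}zz^\top\Big)=\det\big(M+\mathbb E[zz^\top]\big). \tag{5}$$
It extends to $M\succeq0$ by dominated convergence.

**Lemma A.1.** *Under $\Pi_b$, we have $\mathbb E\widehat G_b=G$ and $\mathbb E\widehat p_b=p$. Also,*
$$\mathbb E\,s^{|S|}=e^{b(s-1)}\det\big(I+(s-1)FG\big)\quad(s>0), \tag{6}$$
$$\mathbb E\|\widehat p_b-p\|_\lambda^2\le\frac{2\sigma^2d_\lambda}b+(d_\lambda+1)\varepsilon_\lambda . \tag{7}$$

*Proof.* Taking $z=h$ and $M=\lambda I+vv^\top$ in (5) gives $\mathbb E[v^\top\widehat G_bv]=v^\top Gv$. Weighting a Poisson process by $s^{|S|}$ multiplies its intensity by $s$ and its mass by $e^{b(s-1)}$. Together with (5), this gives (6).

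Let $R(S)=\min_w b^{-1}\sum_{x\in S}(y-h^\top w)^2+\lambda\|w\|^2$, and let $R_*$ be the corresponding population minimum. Apply (5) with $z=(h,y)$ and $M=\operatorname{diag}(\lambda I,0)+(v,c)(v,c)^\top$. Schur complements give
$$\mathbb E_{\Pi_b}\big[(1+v^\top\widehat G_bv)R+(c-v^\top\widehat p_b)^2\big]=(1+v^\top Gv)R_*+(c-v^\top p)^2 .$$
The case $v=0$ yields $\mathbb ER=R_*$. The coefficient of $c$ yields $\mathbb E\widehat p_b=p$. The choice $c=v^\top p$ yields $\operatorname{Cov}(\widehat p_b)\preceq R_*G$. Since also $\lambda\|\widehat p_b\|^2\le R$, we obtain
$$\mathbb E\|\widehat p_b-p\|_\lambda^2\le(d_\lambda+1)R_* .$$

Apply this bound to $\bar y$, which has the same $p$ and has $R_*=\varepsilon_\lambda$. The tilt depends only on the scores, so the noises $y-\bar y$ remain conditionally independent and centered. They add conditional covariance at most $\sigma^2\widehat G_b\widehat F_b\widehat G_b/b$. Finally,
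$$\operatorname{tr}(F_\lambda\widehat G_b\widehat F_b\widehat G_b)\le\operatorname{tr}(F\widehat G_b)+\operatorname{tr}(I-\lambda\widehat G_b),$$
and the right side has mean $2d_\lambda$. ∎

### A.2 Proof of Theorem 5.1

Deleting $x$ multiplies $\det(\widehat F_b+\lambda I)$ by $1-\ell_b(x;S)$. The Mecke formula (Last & Penrose, 2017, Chapter 4) therefore gives, for nonnegative or integrable $\Phi$,
$$\mathbb E_{\Pi_b}\sum_{x\in S}\big(1-\ell_b(x;S)\big)\Phi(S-x,x)=b\,\mathbb E_{\Pi_b}\int\Phi(S,x)\,\nu(dx). \tag{8}$$

Write $D_xu(S)=u(S+x)-u(S)$, and let $\mathcal L$ be the generator of DR. For bounded $u$, equations (8) and (1) give
$$\mathbb E_{\Pi_B}\mathcal Lu=B\,\mathbb E_{\Pi_B}\int D_xu(S)\,\big(\nu_0/\bar H+\nu P-\nu\big)(dx)=0 .$$
The jump rate is at most $B+|S|$, and the buffer grows only at arrivals. The process is thus nonexplosive, and its mean jump rate under $\Pi_B$ is finite. Hence $\Pi_B$ is stationary. The same calculation shows that samples enter with intensity $B\nu$. The three expectations follow from Lemma A.1.

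Put $\Gamma=\log\det(I+F/\lambda)$. Then $\Pi_B(\emptyset)=e^{-B-\Gamma}>0$. Episodes are finite and expiry rates are positive, so the empty buffer is accessible from almost every state. The stationary process is therefore ergodic. The ergodic theorem gives $\bar p_T\to p$ almost surely, including from the atom $\emptyset$.

From the empty start, the law of $S_t$ is at most $e^{B+\Gamma}\Pi_B$. By (6), $\mathbb E_{\Pi_B}e^{|S|}\le e^{(e-1)(B+d_\lambda)}$. Comparing eigenvalues one at a time shows $d_\lambda\le\Gamma\le d_\lambda(1+\log\kappa)$. Markov's inequality gives the tail bound. ∎

## B Enlarging the buffer

A random subset $X$ of a finite set is a determinantal point process (DPP) with symmetric kernel $0\preceq K\preceq I$ if
$$\mathbb E\prod_{j\in X}(1+t_j)=\det\big(I+\operatorname{diag}(t)K\big)\quad\text{for all }t.$$
Repeated samples in a multiset are treated as distinct labelled copies.

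**Lemma B.1 (Enlargement).** *Let $0<B<b$ and $q=B/b$. Let $S\sim\Pi_B$, let $Z$ be an independent Poisson process of intensity $(b-B)\nu$, and put $W=S+Z$. Then:*

1. *$W\sim\Pi_b$ and $\mathbb E[\widehat p_B(S)\mid W]=\widehat p_b(W)$.*
2. *Given $W$, the sets $S$ and $Z$ are DPPs with kernels $qI+(1-q)K$ and $(1-q)(I-K)$, where $K_{ij}=h(x_i)^\top\widehat G_b(W)h(x_j)/b$.*
3. *The function $u_b(W)=\mathbb E[u(S)\mid W]$ satisfies $u_b(W-x_j)=\mathbb E[u(S)\mid W,\ j\in Z]$.*

*Proof.* Without the tilt, $W$ is Poisson of intensity $b\nu$, and $S$ keeps each point independently with probability $q$. The tilt $\det(\widehat F_B(S)+\lambda I)$ is affine in each inclusion indicator. By Cramer's rule, so is its product with $\widehat p_B(S)$, because each sample enters the relevant matrix through a rank-one term. Replacing each indicator by $q$ proves item 1.

The same affinity gives
$$\mathbb E\Big[\prod_{j\in S}(1+t_j)\,\Big|\,W\Big]=\prod_j(1+qt_j)\;\frac{\det\big(\lambda I+\frac1b\sum_j\frac{1+t_j}{1+qt_j}h(x_j)h(x_j)^\top\big)}{\det(\lambda I+\widehat F_b(W))}.$$
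By Sylvester's identity, the right side equals $\det(I+\operatorname{diag}(t)(qI+(1-q)K))$. The complement of a DPP has the complementary kernel, which proves item 2.

Given $W$, a subset $S$ has weight $\det(\widehat F_B(S)+\lambda I)\,(q/(1-q))^{|S|}$. This weight does not involve the rest of $W$, which proves item 3. ∎

Let $\Psi(a,c)=a\log(a/c)-a+c$. For a positive random variable $\varphi$, recall that $\operatorname{Ent}\varphi=\min_{c>0}\mathbb E\Psi(\varphi,c)$.

**Lemma B.2 (Inequalities for finite DPPs).** *Let $X$ be a DPP with marginals $q_j>0$. Let $\varphi>0$ and $u$ be functions on all subsets of the ground set. Then*
$$\operatorname{Ent}\varphi(X)\le\mathbb E\sum_{j\in X}\Psi\big(\varphi(X),\varphi(X-j)\big),\qquad \operatorname{Var}u(X)\le\mathbb E\sum_{j\in X}\big(u(X)-u(X-j)\big)^2, \tag{9}$$
$$\sum_j\operatorname{Cov}\big(u(X),\mathbf 1_{j\in X}\big)^2/q_j\le\operatorname{Var}u(X). \tag{10}$$
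*Moreover, any law $\rho$ with marginals $r_j$ satisfies*
$$\sum_j(r_j-q_j)^2\le2\,\mathrm{KL}\big(\rho\,\|\operatorname{law}X\big). \tag{11}$$

*Proof.* First let $K$ be a projection of rank $k$. The generating polynomial of $X$ is homogeneous and real stable (Borcea et al., 2009), hence strongly log-concave. For such laws, Cryan et al. (2021) prove that deleting a uniformly random element $i\in X$ contracts entropy:
$$\operatorname{Ent}\mathbb E[\varphi(X)\mid X-i]\le(1-1/k)\operatorname{Ent}\varphi(X).$$
The chain rule gives $\operatorname{Ent}\varphi(X)\le k\,\mathbb E\operatorname{Ent}(\varphi(X)\mid X-i)$. Choosing $c=\varphi(X-i)$ in the variational formula proves the first part of (9).

A general $K$ is a corner of the projection
$$\begin{pmatrix}K&\sqrt{K-K^2}\\ \sqrt{K-K^2}&I-K\end{pmatrix}.$$
Extend $\varphi$ so that it ignores the new points. Deleting them then contributes zero. The second part of (9) follows by taking $\varphi=1+su$ and letting $s\to0$.

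The covariance matrix of the indicators is $\operatorname{diag}(q_j)-K\circ K\preceq\operatorname{diag}(q_j)$, where $\circ$ is the entrywise product. Cauchy–Schwarz now gives (10).

Finally,
$$\log\mathbb E\,e^{\sum_{j\in X}a_j}=\log\det\big(I+K^{1/2}\operatorname{diag}(e^{a_j}-1)K^{1/2}\big)\le\sum_jq_j(e^{a_j}-1).$$
The variational formula for relative entropy yields $\mathrm{KL}\ge\sum_j\Psi(r_j,q_j)\ge\frac12\sum_j(r_j-q_j)^2$. ∎

**Lemma B.3 (Large buffers are well conditioned).** *If $W$ contains a Poisson process of intensity $b\nu/2$, then $\widehat F_b(W)+\lambda I\succeq F_\lambda/8$ except with probability $C\mu e^{-b/(C\mu)}$.*

*Proof.* We may assume that $b/\mu$ exceeds a large constant. The Poisson process has at least $k=\lceil b/4\rceil$ points except with probability $e^{-b/16}$.

We use the intrinsic Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $X_i\preceq I$ be independent, centered and symmetric, with $\sum_i\mathbb EX_i^2\preceq\Sigma$. For $s\ge\|\Sigma\|^{1/2}+1/3$,
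$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge s\Big)\le\frac{4\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{s^2/2}{\|\Sigma\|+s/3}\Big).$$
Take $X_i=G^{1/2}(F-h_ih_i^\top)G^{1/2}$ for $i\le k$, and $s=k/2$. We may take $\Sigma=k\mu(G^{1/2}FG^{1/2}+vv^\top)$ for any unit vector $v$. Then $k\mu\le\|\Sigma\|\le2k\mu$, and the probability is at most $8\mu e^{-k/(18\mu)}$. Outside this event, $\sum_{i\le k}(h_ih_i^\top+\lambda I)\succeq kF_\lambda/2$. Divide by $b$. ∎

## C Proof of Theorem 5.2

In this appendix, functions take values in $\mathbb R^d$, with the inner product of $\|\cdot\|_\lambda$. Define
$$\mathcal D_b(u)=\mathbb E_{\Pi_b}\int\|D_xu(S)\|_\lambda^2\,\nu(dx).$$

### C.1 Comparing levels

**Lemma C.1.** *In the setting of Lemma B.1, every $u\in L^2(\Pi_B)$ satisfies*
$$\mathbb E\|u(S)-u_b(W)\|_\lambda^2\le(b-B)\,\mathcal D_B(u),\qquad \mathcal D_b(u_b)\le\mathcal D_B(u).$$

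*Proof.* It suffices to treat scalar $u$ and sum over an orthonormal basis. Given $W$, apply (9) to the DPP $Z$ and the function $Z\mapsto u(W-Z)$. Deleting a point from $Z$ inserts it into $S$, so
$$\operatorname{Var}(u(S)\mid W)\le\mathbb E\Big[\sum_{x\in Z}(D_xu(S))^2\,\Big|\,W\Big].$$
Unconditionally, $Z$ is Poisson and independent of $S$. Taking expectations proves the first claim.

Let $c_j=\mathbb P(j\in Z\mid W)=(1-q)(1-\ell_b(x_j;W))$. By item 3 of Lemma B.1,
$$u_b(W-x_j)-u_b(W)=\operatorname{Cov}(u(S),\mathbf 1_{j\in Z}\mid W)/c_j .$$
Using (8), then (10), then the first claim, we get
$$b\,\mathcal D_b(u_b)=\frac1{1-q}\,\mathbb E\sum_j\frac{\operatorname{Cov}(u(S),\mathbf 1_{j\in Z}\mid W)^2}{c_j}\le\frac{b-B}{1-q}\,\mathcal D_B(u)=b\,\mathcal D_B(u).\qquad∎$$

**Lemma C.2.** *If $b\ge\tau$ and $u\in L^2(\Pi_b)$, then $|\mathbb E_{\Pi_b}\langle\widehat p_b-p,u\rangle|\le\sqrt{65\,V\,\mathcal D_b(u)}$.*

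*Proof.* We have
$$\widehat p_b-p=\widehat G_b\Big(\frac1b\sum_{x\in S}h\xi-\lambda p\Big),\qquad \lambda p=\int h\xi\,d\nu .$$
For $x\in S$, Sherman–Morrison gives $\widehat G_b(S)h(x)=(1-\ell_b(x;S))\,\widehat G_b(S-x)h(x)$. Hence (8) yields
$$\mathbb E\langle\widehat p_b-p,u\rangle=\mathbb E\int\big\langle\widehat G_b(S)h(x)\xi(x),\,D_xu(S)\big\rangle\,\nu(dx). \tag{12}$$

Put $\Theta=\|F_\lambda^{1/2}\widehat G_bF_\lambda^{1/2}\|\le\kappa$. Then $\|\widehat G_bh\|_\lambda^2\le\Theta^2h^\top Gh$. By Lemma B.1 with levels $b/2$ and $b$, a draw from $\Pi_b$ contains a Poisson process of intensity $b\nu/2$. Lemma B.3 and the choice of $C_0$ give $\mathbb P(\Theta>8)\le\kappa^{-2}$, so $\mathbb E\Theta^2\le65$. Apply Cauchy–Schwarz to (12). ∎

### C.2 Summing over levels

Let $b_k=2^kB$ and $W_0\sim\Pi_B$. Obtain $W_{k+1}$ from $W_k$ by adding an independent Poisson process of intensity $b_k\nu$. Put $f=\widehat p_B-p$, fix $u\in L^2(\Pi_B)$, and set
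$$f_k=\mathbb E[f(W_0)\mid W_k]=\widehat p_{b_k}(W_k)-p,\qquad u_k=\mathbb E[u(W_0)\mid W_k].$$
The sequence $(W_k)$ is Markov, so $(f_k)$ and $(u_k)$ are reverse martingales for the same filtration. Therefore
$$\mathbb E\langle f,u\rangle=\sum_{k<J}\mathbb E\langle f_k-f_{k+1},\,u_k-u_{k+1}\rangle+\mathbb E\langle f_J,u_J\rangle .$$

Orthogonality of increments, (7) and Lemma C.1 give
$$\mathbb E\|f_k-f_{k+1}\|_\lambda^2\le\frac{2\sigma^2d_\lambda}{b_k}+(d_\lambda+1)\varepsilon_\lambda,\qquad \mathbb E\|u_k-u_{k+1}\|_\lambda^2\le2b_k\,\mathcal D_B(u).$$
Since $b_J\ge\tau$, Lemmas C.2 and C.1 bound the last term by $\sqrt{65V\mathcal D_B(u)}$. Also $\sum_{k<J}\sqrt{2b_k}\le5\sqrt\tau\,\mathbf 1_{\{B<\tau\}}$. Thus
$$|\mathbb E\langle f,u\rangle|\le a\sqrt{\mathcal D_B(u)},\qquad a=\sqrt{65V}+2J\sigma\sqrt{d_\lambda}+5\cdot\mathbf 1_{\{B<\tau\}}\sqrt{\tau(d_\lambda+1)\varepsilon_\lambda}. \tag{13}$$

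### C.3 From covariances to time averages

Let $\mathcal E(u)$ be half the stationary mean rate at which $u(S_t)$ accumulates squared jumps. By (8), the ends of episodes alone contribute at least $(1-\gamma)B\mathcal D_B(u)/2$. So $\mathcal D_B(u)$ is finite whenever $\mathcal E(u)$ is. Writing $\phi(x)=D_xu(S)$, equations (8) and (1) give
$$\mathcal E(u)=B\,\mathbb E\Big[\int\|\phi\|_\lambda^2\,d\nu-\iint\langle\phi(x),\phi(x')\rangle\,\nu(dx)P(x,dx')\Big].$$
The two marginals of $\nu(dx)P(x,dx')$ are at most $\gamma\nu$ and $\nu$. Cauchy–Schwarz gives $\mathcal E(u)\ge(1-\sqrt\gamma)B\,\mathcal D_B(u)$. Hence (13) implies
$$|\mathbb E\langle f,u\rangle|\le c\sqrt{\mathcal E(u)},\qquad c^2=\frac{2a^2}{(1-\gamma)B}.$$

We finish with the resolvent method of Kipnis & Varadhan (1986). This step does not need reversibility. Let $u\in L^2(\Pi_B)$ solve $u/T-\mathcal Lu=f$. Its Dynkin martingale $M_t$ satisfies $\mathbb E\|M_T\|_\lambda^2=2T\mathcal E(u)$, and $\mathcal E(u)=-\mathbb E\langle u,\mathcal Lu\rangle$. Pairing the resolvent equation with $u$ gives
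$$\mathbb E\|u\|_\lambda^2/T+\mathcal E(u)\le c\sqrt{\mathcal E(u)} .$$
It follows that $\mathcal E(u)\le c^2$ and $\mathbb E\|u\|_\lambda^2\le c^2T/4$. Now
$$\int_0^Tf(S_t)\,dt=\frac1T\int_0^Tu(S_t)\,dt+u(S_0)-u(S_T)+M_T .$$
The $L^2$ norm of the right side is at most $(3/2+\sqrt2)c\sqrt T\le3c\sqrt T$. Therefore $\mathbb E\|\bar p_T-p\|_\lambda^2\le18a^2/((1-\gamma)n)$, which proves (4). ∎

**Verification of Remark 5.5.** Under the probability measure $w\nu$, the rescaled samples have the same $F$ and $g$, and their leverage is at most $\mu_w$. Define $\Pi_B$ for this rescaled problem. Equation (8) then holds with the modified expiry rates on the left and with $\nu$ on the right. This gives stationarity and $\mathcal E(u)=B\,\mathbb E\int\|D_xu\|_\lambda^2d\nu$. In (12), the factor $w$ cancels the rescaling of $h\xi$. Lemma C.2 therefore holds with the original $V$ and with $\mu_w$ in place of $\mu$. The resolvent argument applies unchanged.

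## D Proof of Theorem 5.3

Let $U$ be the maximum of $(B+\mu)\kappa/\delta$ and a large absolute constant, and let $L=\log U$. Distance to stationarity is nonincreasing in time. It thus suffices to prove distance at most $1/U$ at the time $T$ given by $BT=C_2(B+\mu)L^3$. The constant $C_2$ will not depend on the lower threshold for $U$, so we may assume $BT\le U^2$.

Every score satisfies $\|h\|^2\le\mu\kappa\lambda$. Consequently,
$$1-\ell_b(x;S)\ge(1+\mu\kappa)^{-1}\ge1/U\qquad(b\ge1). \tag{14}$$

### D.1 Reduction to finitely many atoms

For the analysis only, draw a pool of $M=\lfloor U^{20}\rfloor$ independent samples. Let $\nu'$ be their empirical law, with Fisher matrix $F'$ and tilted law $\Pi_B'$. A stream drawn from $\nu'$ repeats an index before time $T$ with probability at most $(BT)^2/M$. Averaged over the pool, it can therefore be coupled with a stream from $\nu$ except with this probability.

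Let $\Delta=G^{1/2}(F'-F)G^{1/2}$. Since $\mathbb E\|\Delta\|_{\mathrm F}^2\le\mu^2/M$, we have $\|\Delta\|\le1/2$ except with probability $4\mu^2/M$. On that event, $\nu'$ has leverage at most $2\mu$.

Next let $\zeta=\det(I+\Delta)\le e^{\operatorname{tr}\Delta}$. Hoeffding's lemma gives $\mathbb E(\zeta-1)_+\le\mu/\sqrt M$. Keeping only configurations with distinct pool indices shows, as an inequality of measures, that
$$\mathbb E[\zeta\,\Pi_B'](dS)\ge(1-|S|^2/M)_+\,\Pi_B(dS).$$
Hence $\mathbb E\Pi_B'$ is within distance $\mathbb E_{\Pi_B}|S|^2/M+\mu/\sqrt M$ of $\Pi_B$.

These errors total $O(U^{-9})$. From now on, we may assume that $\nu$ is uniform on $M$ labelled atoms and has leverage at most $2\mu$. The bound on $\|h\|^2$ and (14) still hold. It remains to prove distance at most $U^{-2}$.

### D.2 Deleting a sample rarely changes the density by much

Fix $1\le t\le T$, and let $\rho_t$ be the law of $S_t$. Let $\tilde\rho_t$ be its density relative to the Poisson process of intensity $B\nu$. Define
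$$Y(S)=\max_{x\in S}\frac{\tilde\rho_t(S)}{\tilde\rho_t(S-x)}=\max_{x\in S}\frac{Mn_x}{B}\,\frac{\rho_t(S)}{\rho_t(S-x)},$$
where $n_x$ is the multiplicity of $x$, and put $Y(\emptyset)=1$.

Let $\Lambda(S)\le B+|S|$ be the total jump rate. Deleting a sample increases the other leverages, so $\Lambda(S-x)\le\Lambda(S)$. For $0<s\le1$, put $\rho'(S)=\rho_{t-s}(S)e^{-s\Lambda(S)}\le\rho_t(S)$. Consider the paths whose only event in $(t-s,t]$ is the expiry of a copy of $x$. By (14), they give
$$\rho_t(S-x)\ge s\,n_x\,\rho'(S)/U .$$
Thus $Y(S)\le2MU/s$ whenever $\rho'(S)\ge\rho_t(S)/2$. The remaining states have probability at most $2\sum_S(\rho_t-\rho')(S)\le2s(B+BT)\le4sU^2$. It follows that $\rho_t(Y>y)\le U^{24}/y$ for all $y>0$.

Set $y_0=U^{40}$. Then $\mathbb E_{\rho_t}\log_+^2(Y/y_0)\le2U^{-16}$ and $\mathbb E_{\rho_t}|S|^2\le2U^4$. Hence
$$\mathbb E_{\rho_t}\big[|S|\log_+(Y/y_0)\big]\le2U^{-6}. \tag{15}$$

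### D.3 An entropy inequality

Let $\varphi=\rho_t/\Pi_B$, which is positive and bounded. Define
$$\mathcal H(t)=\operatorname{Ent}_{\Pi_B}\varphi,\qquad \mathcal I(t)=\mathbb E_{\Pi_B}\int\Psi\big(\varphi(S),\varphi(S+x)\big)\,\nu(dx).$$
Take $b=C_1(B+\mu L)\le U^2$ with $C_1$ large, and form $W=S+Z$ as in Lemma B.1. The chain rule gives $\mathcal H(t)=\mathcal H_1+\mathcal H_2$, where
$$\mathcal H_1=\mathbb E\operatorname{Ent}(\varphi(S)\mid W),\qquad \mathcal H_2=\operatorname{Ent}_{\Pi_b}\varphi_b .$$
Applying the entropy part of (9) to $Z$, exactly as in Lemma C.1, yields
$$\mathcal H_1\le b\,\mathcal I(t). \tag{16}$$

The entropy part of (9) also holds for $\Pi_b$. Indeed, the calculation behind (6), with one variable per atom, shows that $\Pi_b$ is the sum of a finite DPP and independent $\mathrm{Poisson}(b/M)$ counts. Replacing each count by a sum of many Bernoulli variables gives a finite DPP. The resulting binomial probabilities are at most $e^{b/M}$ times the Poisson probabilities, so the inequality passes to the limit by dominated convergence.

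Let $\mathbb P'$ and $\mathbb E'$ refer to the experiment in which $S\sim\rho_t$ and $Z$ is unchanged. For $x_j\in W$, put
$$q_j=\mathbb P(j\in S\mid W),\qquad r_j=\mathbb P'(j\in S\mid W),\qquad z_j=\frac{1-r_j}{1-q_j}.$$
Item 3 of Lemma B.1 gives $\varphi_b(W-x_j)=z_j\varphi_b(W)$. Therefore (9) and (11) imply
$$\mathcal H_2\le\mathbb E'\sum_j(z_j-1-\log z_j),\qquad \mathbb E'\sum_j(r_j-q_j)^2\le2\mathcal H_1 . \tag{17}$$

We next control the terms with $r_j$ close to one. Under $\mathbb P'$, the conditional weight of $S\subseteq W$ is $\tilde\rho_t(S)\,(B/(b-B))^{|S|}$, and $B/(b-B)\le1$. Pairing $S$ with $S-x_j$ gives
$$\frac{1-r_j}{r_j}\ge\mathbb E'[1/Y(S)\mid W,\ j\in S].$$
Put $\chi_j=\mathbb E'[\mathbf 1_{j\in S}\log_+(Y/y_0)\mid W]$. Then
$$\log\frac1{1-r_j}\le1+\log y_0+2\chi_j . \tag{18}$$
This is immediate if $r_j\le1/2$, and follows from Jensen's inequality otherwise. By (15), $\mathbb E'\sum_j\chi_j\le2U^{-6}$.

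Call $W$ good if the conclusion of Lemma B.3 holds. For large $C_1$, the probability under $\mathbb P'$ that $W$ is not good is at most $U^{-20}$. On good $W$, we have $q_j\le(B+16\mu)/b\le1/4$. We bound the summand $z_j-1-\log z_j$ in three cases.

- If $W$ is good and $r_j\le1/2$, then $z_j\ge1/2$. The summand is at most $2(z_j-1)^2\le4(r_j-q_j)^2$.
- If $W$ is good and $r_j>1/2$, then $z_j<1$ and $(r_j-q_j)^2\ge1/16$. By (18), the summand is at most $CL(r_j-q_j)^2+2\chi_j$.
- For any $W$, (14) gives $1-q_j\ge1/(2U)$. By (18), the summand is at most $3U+2\chi_j$.

Since $\mathbb E'|W|^2\le CU^4$, the terms $3U$ on sets that are not good contribute at most $CU^{-7}$. Thus (17) gives $\mathcal H_2\le CL\,\mathcal H_1+U^{-5}$. With (16), we conclude that
$$\mathcal H(t)\le C_3\,bL\,\mathcal I(t)+U^{-5}\qquad(1\le t\le T). \tag{19}$$

### D.4 Entropy decay

Relative entropy dissipates at a rate equal to the sum, over all transitions $S\to S'$, of the stationary flux times $\Psi(\varphi(S),\varphi(S'))$. Keeping only arrivals gives
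$$\mathcal H(t')+B\int_t^{t'}\mathcal I(s)\,ds\le\mathcal H(t)\qquad(t<t').$$
On our countable state space, this follows by differentiating $\mathbb E_{\Pi_B}[(\varphi+c)\log(\varphi+c)]$ and applying Fatou's lemma as $c\downarrow0$.

By (19) and the monotonicity of $\mathcal H$, the quantity $(\mathcal H-U^{-5})_+$ is at least halved over each subinterval of $[1,T]$ of length $C_3bL/B$. Initially,
$$\mathcal H(1)\le\mathcal H(0)=B+\log\det(I+F/\lambda)\le B+\mu\kappa\le U .$$
After $O(L)$ such intervals, $\mathcal H\le2U^{-5}$. These intervals fit in $[1,T]$ when $C_2$ is large, since $bL^2\le C_1(B+\mu)L^3$. Pinsker's inequality gives distance at most $U^{-2}$. ∎

## E Proofs of the lower bounds

**Proof of Proposition 6.1.** For $y=h^\top v$, the solve returns $Qv$, where $Q=(M+\lambda'I)^{-1}M$. Here $M$ is the weighted sum of score outer products and $\lambda'$ is the damping. Thus $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le\operatorname{rank}M\le|S|$. Unbiasedness for every $v$ means $\mathbb EQ=GF$. Take traces. ∎

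**Proof of Proposition 6.2.** Let $d=\lambda=1$. Let $h=\pm\sqrt{2\mu}$ with total probability $1/(2\mu)$, and $h=0$ otherwise. Then $F=1$. Under $\Pi_B$, all scores vanish with probability $e^{-B/(2\mu)}/2\le1/2$. Fewer than $\mu/2$ independent samples contain a nonzero score with probability less than $1/4$. ∎

**Proof of Proposition 6.3.** Let $h$ be uniform on $\{\pm\sqrt d\,e_i\}_{i\le d}$, let $y$ be an independent random sign, and let $\lambda=1$. These are the scores of a scaled logistic policy on $d$ equally likely states. We have $F=I$ and $p=0$, and we take $\bar y=0$.

The counts $k_i$ in the coordinate directions are independent $\mathrm{Poisson}(b/d)$ variables. The PDA weight is $D=\prod_i(1+dk_i/b)$, with $\mathbb ED=2^d$. The $i$th coordinate of $D\widehat p_b$ is a sum of $k_i$ independent signs, multiplied by $(\sqrt d/b)\prod_{j\ne i}(1+dk_j/b)$. Since $\mathbb E(1+dk_j/b)^2=4+d/b$,
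$$\frac{\mathbb E\|D\widehat p_b\|_\lambda^2}{(\mathbb ED)^2}=\frac{2d}{b}\cdot\frac{(4+d/b)^{d-1}}{4^d}=\frac Vb\Big(1+\frac d{4b}\Big)^{d-1}.$$
By the central limit theorem and Slutsky's lemma, this is the second moment of the limit law of $\sqrt N\,\widehat p_{\mathrm{PDA},N}$. Fatou's lemma completes the proof. ∎
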